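\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{cite}
\DeclareMathOperator{\sat}{sat}
\newcommand{\R}{\mathbb{R}}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\title{\vspace{-0.5in}Shaping the Transient Response of Nonlinear Systems\\ to Satisfy Integral Constraints Without Exponential Stability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\vspace{-0.6in}

\begin{abstract}
We ask how fast a stable single-input single-output plant must settle for its tracking error to be given a prescribed time integral. Aalipour and Das achieved this for exponentially stable plants, using the DC gain and a plant-dependent bound on the integral gain. We remove all three requirements by using switched compensators. The plant is assumed to be globally asymptotically stable for each constant input in a known interval, to have bounded states under staircase inputs, and to have a steady-state characteristic that crosses the reference once, upwards. One compensator then meets the constraint from every initial state, for every such plant whose step responses have an integrable envelope near the operating point. Integrability is sharp: under each nonintegrable envelope with a mild regularity property, there is a fourth order plant, locally Lipschitz in the state, with initial states from which no input meets the constraint and brings the plant to rest. When the DC gain is known, a simpler compensator also gives Lyapunov stability, and exponential convergence for smooth, locally exponentially stable plants. First order plants with measured state need no decay condition.
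\end{abstract}

\section{Introduction}\label{sec:intro}

When a power source follows a step in demand, a storage element supplies the difference between demand and output. The integral of the tracking error is the net energy drawn from storage. Restoring the state of charge therefore requires a transient whose error integral has a prescribed value. Salih and Das \cite{SD} studied this problem for linear plants. Aalipour and Das \cite{AD} treated nonlinear plants with the compensator
\begin{equation}\label{eq:AD}
u=\alpha r+\lambda\int_0^t e(\tau)\,d\tau,\qquad e=r-y .
\end{equation}
For a globally exponentially stable plant with DC gain $1/k$ and an input-independent Lyapunov function, they prove closed-loop stability for sufficiently small $\lambda>0$. The error integral is then $r(k-\alpha)/\lambda$, so $k$ must be known exactly. They also give a theorem for asymptotically stable first order plants, but its side condition forces exponential stability, as we show in Section~\ref{sec:first}.

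Low-gain integral control of nonlinear plants goes back to Desoer and Lin \cite{DL}. Later work covers saturating integrators \cite{WN}, contracting steady-state dynamics \cite{SP} and explicit gain bounds \cite{GPKB}. These results assume exponentially stable plants. Exact PI and PID gain regions have been found for low order plants with known derivative bounds \cite{Z,ZZG}. Driving the error integral to a given value is also an instance of forwarding, where the standard designs use a model and local exponential stability \cite{MP,AP}. To our knowledge, the decay rate that the integral constraint actually requires has not been determined.

In this paper we determine it for plants satisfying the stability, sign and boundedness assumptions (A1)--(A3) of Section~\ref{sec:problem}. The results are as follows.
\begin{itemize}
\item First order plants with $y=x$ need no decay rate and no knowledge of the DC gain (Theorem~\ref{thm:first}).
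\item For plants of any order with known DC gain, a sampled version of \eqref{eq:AD} gives stability and meets the constraint globally, with no gain bound to compute. It suffices that the step responses have an integrable envelope near the operating point. Under Lipschitz and overshoot bounds, state decay $o(1/t)$ also suffices (Theorem~\ref{thm:known}).
\item With an integrable envelope, one compensator meets the constraint even if the steady-state characteristic is unknown, nonmonotone, and arbitrarily flat or steep (Theorem~\ref{thm:unknown}).
\item Both decay conditions are sharp for plants that are locally Lipschitz in the state. Neither a regular nonintegrable envelope nor state decay $O(1/t)$ suffices, whatever the controller (Theorem~\ref{thm:sharp}).
\end{itemize}
Our compensators are switched. Some change to \eqref{eq:AD} is unavoidable, since it can be unstable for every $\lambda>0$ on the plants considered here.

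Several ingredients have precedents. Slow sampling of stable linear plants appears in \cite{As}, and adaptation of the sampling period in \cite{OT,IKL}. Integrability of trajectories is a familiar sufficient condition in the analysis of cascades \cite{PL}. The braking in Section~\ref{sec:first} resembles the twisting algorithm \cite{Le}. Bisection with backtracking is used for noisy search in \cite{FRPU}, and the proof of Theorem~\ref{thm:unknown} follows the pattern of a finite-injury argument \cite{So}.

Section~\ref{sec:problem} states the problem and gives an example on which \eqref{eq:AD} fails. Section~\ref{sec:first} treats first order plants. Section~\ref{sec:higher} treats higher order plants and proves sharpness. Section~\ref{sec:conclusion} concludes.

\section{Problem Definition and Decay Conditions}\label{sec:problem}

Consider the plant
\begin{equation}\label{eq:plant}
\dot x=f(x,u),\qquad y=h(x),\qquad x\in\R^d,\quad y\in\R,\quad u\in U=[u_-,u_+].
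\end{equation}
The maps $f$ and $h$ are continuous, and $f$ is locally Lipschitz in $x$, uniformly in $u\in U$. The interval $U$ is known and the reference $r$ is constant. We write $\phi(t,\xi,u)$ for the solution from $\xi$ under the constant input $u$. The following assumptions are used.
\begin{itemize}
\item[(A1)] For each constant $u\in U$ there is a globally asymptotically stable equilibrium $x_u$.
\item[(A2)] With $g(u)=h(x_u)-r$, there is $u_r\in(u_-,u_+)$ such that $(u-u_r)g(u)>0$ for $u\ne u_r$.
\item[(A3)] Every solution is bounded if the input takes values in $U$ and changes only at integer times.
\end{itemize}
We abbreviate $x_{u_r}$ to $x_r$. Given $c\in\R$, the goal is
\begin{equation}\label{eq:goal}
x(t)\to x_r,\qquad u(t)\to u_r,\qquad z(t):=\int_0^t e(\tau)\,d\tau-c\ \to\ 0 .
\end{equation}
The choices $c=0$, $c<0$ and $c>0$ give the three constraints of \cite{AD}, with $\int_0^\infty e\,dt$ understood as an improper integral.

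Define the \emph{transient area} of a step response by
\[
A(\xi,u)=\sup_{\tau\ge0}\left\{\left|\int_0^\tau\bigl[h(\phi(t,\xi,u))-h(x_u)\bigr]dt\right|-\frac{\tau}{2}|g(u)|\right\}\in[0,\infty].
\]
If the input is held at $u$ on $[t,t+\tau)$, then
\begin{equation}\label{eq:hold}
|z(t+\tau)-z(t)+\tau g(u)|\le A(x(t),u)+\tfrac{\tau}{2}|g(u)| .
\end{equation}
We use three decay conditions, each local at the operating point.
\begin{itemize}
\item[(D1)] $A(\xi,u)\to0$ as $(\xi,u)\to(x_r,u_r)$.
\item[(D2)] The maps $h$ and $u\mapsto x_u$ are Lipschitz near $x_r$ and $u_r$. There are $M>0$ and a nonincreasing $\beta:[0,\infty)\to[0,\infty)$ with $\beta(t)=o(1/t)$ such that, for $(\xi,u)$ near $(x_r,u_r)$ and $t\ge0$,
\[
\|\phi(t,\xi,u)-x_u\|\le\min\{M\|\xi-x_u\|,\ \beta(t)\}.
\]
\item[(D3)] The maps $f$ and $h$ are $C^1$ near the operating point, and $\partial_x f(x_r,u_r)$ is Hurwitz.
\end{itemize}
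The first lemma collects standard consequences of (A1).

\begin{lemma}\label{lem:basic}
Assume (A1). Let $\bar u\in U$ and $\varepsilon>0$, and let $K\subset\R^d$ be compact. There are $\eta,T>0$ and a compact set $K'$ such that, for every piecewise continuous input with $|u(t)-\bar u|\le\eta$:
\begin{itemize}
\item[(a)] solutions starting within $\eta$ of $x_{\bar u}$ remain within $\varepsilon$ of $x_{\bar u}$;
\item[(b)] solutions starting in $K$ remain in $K'$, and are within $\varepsilon$ of $x_{\bar u}$ for $t\ge T$.
\end{itemize}
Moreover:
\begin{itemize}
\item[(c)] $u\mapsto x_u$ is continuous, and $\phi(t,\xi,u)$ is bounded and tends to $x_u$, uniformly on $K\times U$;
\item[(d)] if $u(t)\to\bar u$ and $x(t)$ is bounded, then $x(t)\to x_{\bar u}$.
\end{itemize}
\end{lemma}

\begin{proof}
By the converse Lyapunov theorem \cite[Theorem 4.17]{Kh}, there is a smooth, radially unbounded $V$, positive definite about $x_{\bar u}$, with $\nabla V(x)f(x,\bar u)<0$ for $x\ne x_{\bar u}$. Choose $0<l_1<l_2$ so that $\{V\le l_1\}$ lies within $\varepsilon$ of $x_{\bar u}$ and $K\subset K':=\{V\le l_2\}$. For small $\eta$ and $|u-\bar u|\le\eta$, the derivative $\nabla V f(x,u)$ is bounded above by a negative constant on $\{l_1\le V\le l_2\}$. This gives (a), after reducing $\eta$, and (b).

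Applied to constant inputs, (b) gives $\|x_u-x_{\bar u}\|\le\varepsilon$ and $\|\phi(t,\xi,u)-x_u\|\le2\varepsilon$ for $t\ge T$. A finite cover of $U$ yields (c). Part (d) follows by applying (b) from a late initial time.
\end{proof}

In particular $g$ is continuous, and $g(u_r)=0$ under (A2).

\begin{lemma}\label{lem:area}
Assume (A1) and (A2).
\begin{itemize}
\item[(a)] If $|h(\phi(t,\xi,u))-h(x_u)|\le\beta(t)$ for $(\xi,u)$ near $(x_r,u_r)$, with $\int_0^\infty\beta\,dt<\infty$, then (D1) holds.
\item[(b)] Under (D1), $A$ is bounded on $K\times U$ for every compact $K$.
\item[(c)] Under (D3), there are $M,\gamma>0$ with $\|\phi(t,\xi,u)-x_u\|\le M\exp(-\gamma t)\|\xi-x_u\|$ for $(\xi,u)$ near $(x_r,u_r)$. Both (D1) and (D2) hold.
\end{itemize}
\end{lemma}

\begin{proof}
(a) We have $A\le\int_0^\infty|h(\phi)-h(x_u)|\,dt$. By Lemma~\ref{lem:basic}(a),(c), the integrand tends to zero as $(\xi,u)\to(x_r,u_r)$. Dominated convergence applies.

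(b) Let $C$ bound $|h(\phi)-h(x_u)|$ for $(\xi,u)\in K\times U$. By (D1) and Lemma~\ref{lem:basic}(b), there are $\eta,T$ with $A(\phi(T,\xi,u),u)\le1$ for $\xi\in K$ and $|u-u_r|\le\eta$. For these inputs, $A(\xi,u)\le CT+1$. For the other inputs $|g(u)|$ has a positive lower bound. Lemma~\ref{lem:basic}(c) then gives a common time $T'$ after which $|h(\phi)-h(x_u)|\le|g(u)|/2$, so $A\le CT'$.

(c) The implicit function theorem and uniqueness of equilibria show that $x_u$ is $C^1$ near $u_r$. Locally $f(x,u)=J(x,u)(x-x_u)$, where the averaged Jacobian $J$ is close to $\partial_xf(x_r,u_r)$. A quadratic Lyapunov function for the latter matrix gives the estimate. This implies (D2) and, by (a), (D1).
\end{proof}

The higher order plants of \cite[Section 4]{AD} satisfy (A1)--(A3) and (D3) for any $U$ containing $r$ in its interior. Only (A3) needs comment. The bounds imposed there on the Lyapunov function $V$ make $\sqrt V$ globally Lipschitz in the normal-form error. Thus $\sqrt V$ contracts by a fixed factor during each unit of time, and increases by a bounded amount at each change of input.

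\subsection{Example}\label{sec:example}

Consider the $C^1$ plant
\[
\dot x_1=u-x_1,\qquad \dot x_2=|u-x_2|^{1/2}(u-x_2),\qquad y=2x_2-x_1 .
\]
It has unit DC gain and satisfies (A1)--(A3) when $r$ is interior to $U$. For constant $u$ and $|x_2(0)-u|\le1$ we have $|x_2(t)-u|\le(1+t/2)^{-2}$, so (D1) and (D2) hold. Under \eqref{eq:AD}, $\dot u=\lambda(r-y)$. The linearization at $x_1=x_2=u=r$ has characteristic polynomial $s(s^2+s-\lambda)$, which has a positive root. Hence \eqref{eq:AD} is unstable for every $\alpha$ and every $\lambda>0$. Theorems~\ref{thm:known} and~\ref{thm:unknown} both apply to this plant.

\section{Stability Analysis: First Order Nonlinear Systems}\label{sec:first}

Let $d=1$ and $y=x$. Theorem 2 of \cite{AD} assumes $x_u=u$ and a Lyapunov function with $\dot V\le-\alpha_3$ and $|V'|\le\alpha_4$, where
\[
\alpha_3\ge\sigma\left\{\tfrac14(\alpha_4+|x-u|)^2+\alpha_4|x-u|\right\}
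\]
for a constant $\sigma>0$. It follows that $|f(x,u)|\ge\alpha_3/\alpha_4\ge2\sigma|x-u|$, so the plant is exponentially stable. This excludes the plant $\dot x=-20(x-u)^3$ simulated in \cite{AD}. The compensator below covers all first order plants satisfying (A1) and (A2).

It stores a bracket $[a,b]\subset U$ with $a<u_r<b$. The initial choice $[a,b]=U$ is always available. To \emph{brake} means to apply
\[
u=\min\{b+\tau,u_+\}\quad\text{if } e>0,\qquad u=\max\{a-\tau,u_-\}\quad\text{if } e<0,
\]
until $e=0$, where $\tau$ is the time since braking began. The compensator brakes once and then repeats the following cycle.
\begin{enumerate}
\item Hold $m=(a+b)/2$ for one time unit. Then replace the bracket by $[m,b]$ if $e>0$, by $[a,m]$ if $e<0$, and by its middle half if $e=0$.
\item Brake.
\item Hold $b$ if $z>0$, or $a$ if $z<0$, until $z=0$.
\item Brake.
\end{enumerate}

\begin{theorem}\label{thm:first}
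Let $d=1$ and $y=x$, and assume (A1) and (A2). This compensator achieves \eqref{eq:goal} for every $x(0)$ and $c$. Moreover, $\sup_{t\ge0}(|e|+|u-u_r|+|z|)$ tends to zero as $|e(0)|$, $|c|$ and the initial bracket length tend to zero.
\end{theorem}

\begin{proof}
By (A1), $f(x,u)$ has the sign of $x_u-x$. Thus $f>0$ when $x\le r$ and $u>u_r$, and $f<0$ when $x\ge r$ and $u<u_r$. As long as $a<u_r<b$, each brake therefore moves $x$ monotonically to $r$ in finite time.

Fix a small $\eta>0$, and let $\mu(\eta)>0$ be the minimum of $|f|$ over
\[
\bigl([r-1,r]\times[u_r+\eta,u_+]\bigr)\cup\bigl([r,r+1]\times[u_-,u_r-\eta]\bigr).
\]
A brake that starts with $|e|\le\epsilon\le1$ lasts at most $\eta+\epsilon/\mu(\eta)$. The infimum $\Theta(\epsilon)$ of this bound over $\eta$ is independent of the bracket and tends to zero with $\epsilon$.

Steps 1 and 3 start at $x=r$, and $x$ then moves monotonically towards $x_u$. So $e$ has the sign of $u_r-u$ during these steps. Consequently Step 1 preserves $a<u_r<b$, and Step 3 decreases $|z|$ to zero in finite time. Every cycle is finite and lasts at least one time unit.

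Let $I_n$ be the bracket at the start of cycle $n$, and put $\epsilon_n=\max_{u\in I_n}|x_u-r|$. The brackets are nested and their lengths $|I_n|$ are halved, so $\epsilon_n$ decreases to zero. For large $n$, throughout cycle $n$,
\[
|e|\le\epsilon_n,\qquad |u-u_r|\le|I_n|+\Theta(\epsilon_n).
\]
Between Step 3 of cycle $n$ and the next Step 3 there are two brakes and one unit hold. Hence $|z|\le\epsilon_n(1+2\Theta(\epsilon_n))$ from the end of the former to the end of the latter. This proves \eqref{eq:goal}.

If $\epsilon=\max\{|e(0)|,\epsilon_1\}\le1$, the same estimates give $|e|\le\epsilon$, $|u-u_r|\le|I_1|+\Theta(\epsilon)$ and $|z|\le|c|+\epsilon(1+2\Theta(\epsilon))$ for all $t\ge0$.
\end{proof}

\section{Extension to Higher Order Systems}\label{sec:higher}

\subsection{Known DC Gain}

Suppose, as in \cite{AD}, that $h(x_u)=u/k$ with $k>0$ known. Let $u_r=kr$ be interior to $U$. Choose any $s>0$ with $[k(r-s),k(r+s)]\subset U$, and let $\sat$ denote projection onto $[-s,s]$. Set $t_0=0$ and $T_{-1}=1$. For $n\ge0$, put $z_n=z(t_n)$ and
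\begin{equation}\label{eq:law}
\begin{gathered}
T_n=\begin{cases}T_{n-1},&|z_n|\le2^{-n},\\ T_{n-1}+1,&|z_n|>2^{-n},\end{cases}
\qquad t_{n+1}=t_n+T_n,\\
u(t)=u_n:=kr+k\sat(z_n/T_n),\qquad t_n\le t<t_{n+1}.
\end{gathered}
\end{equation}
For $c=0$ this is \eqref{eq:AD} with $\alpha=k$ and $\lambda=k/T_n$, followed by a saturation and a hold.

\begin{theorem}\label{thm:known}
Assume (A1), (A3) and $h(x_u)=u/k$, with $kr$ interior to $U$. Under \eqref{eq:law}, the following hold for every $x(0)$ and $c$.
\begin{itemize}
\item[(i)] $x(t)\to x_r$ and $u(t)\to u_r$.
\item[(ii)] If (D1) or (D2) holds, then also $z(t)\to0$. The loop is stable, in the sense that
\[
\sup_{t\ge0}\bigl(\|x-x_r\|+|u-u_r|+|z|\bigr)\to0\quad\text{as }(x(0),c)\to(x_r,0).
\]
\item[(iii)] If (D3) holds, then $T_n$ is eventually constant and the convergence in \eqref{eq:goal} is exponential, at a rate that may depend on $x(0)$ and $c$.
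\end{itemize}
\end{theorem}

\begin{proof}
The state is bounded by (A3). Define
\[
d_n=\|x(t_n)-x_{u_n}\|,\qquad D_n=\max_{0\le\tau\le T_n}\left|\int_{t_n}^{t_n+\tau}(y-u_n/k)\,dt\right|.
\]
Since $g(u_n)=\sat(z_n/T_n)$, integration of $\dot z=e$ gives
\begin{equation}\label{eq:rec}
|z_{n+1}|\le\max\{|z_n|-sT_n,0\}+D_n,\qquad |z(t)|\le|z_n|+D_n\quad\text{on }[t_n,t_{n+1}].
\end{equation}

\emph{Tracking.} If $T_n$ is bounded, then eventually $|z_n|\le2^{-n}$. Hence $u\to u_r$, and $x\to x_r$ by Lemma~\ref{lem:basic}(d). Since $e\to0$ and the holds have bounded length, $z\to0$ as well.

If $T_n\to\infty$, Lemma~\ref{lem:basic}(c) gives $D_n/T_n\to0$, so eventually $D_n\le sT_n/2$. By \eqref{eq:rec}, $|z_n|$ then decreases by at least $s/2$ per step until $|z_n|\le sT_n$, and this last inequality persists. Therefore
\begin{equation}\label{eq:unsat}
|z_{n+1}|\le D_n\quad\text{for all large }n .
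\end{equation}
It follows that $z_{n+1}/T_{n+1}\to0$, so again $u\to u_r$ and $x\to x_r$. This proves (i).

\emph{An estimate for $D_n$.} Assume (D1) or (D2). We claim that for each $\epsilon>0$ there are $\eta,T^*>0$, independent of $x(0)$ and $c$, such that
\begin{equation}\label{eq:key}
D_n\le\tfrac12|z_n|+\epsilon Z_n,\qquad Z_n:=1+|z_n|+|z_{n-1}|,
\end{equation}
whenever $n\ge1$, $T_n\ge T^*$, and $\|x(t_i)-x_r\|\le\eta$, $|u_i-u_r|\le\eta$ for $i=n-1,n$.

Under (D1) this follows from $D_n\le A(x(t_n),u_n)+\frac12T_n|g(u_n)|$. Under (D2), let $L$ be a common Lipschitz constant and take $\eta$ small. Then
\[
d_n\le\beta(T_{n-1})+L|u_n-u_{n-1}|\le\beta(T_{n-1})+Lk\,\frac{|z_n|+|z_{n-1}|}{T_{n-1}} .
\]
As $t\beta(t)$ is bounded and $T_n\le2T_{n-1}$, we get $T_nd_n\le CZ_n$ for a constant $C$. The minimum of two nonnegative numbers is at most their geometric mean, so
\[
D_n\le L\int_0^{T_n}\sqrt{Md_n\beta(t)}\,dt\le L\sqrt{MCZ_n}\cdot T_n^{-1/2}\int_0^{T_n}\sqrt{\beta(t)}\,dt .
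\]
Here $\sqrt{Z_n}\le Z_n$, and $T^{-1/2}\int_0^T\sqrt\beta\,dt\to0$ because $\beta=o(1/t)$. This proves \eqref{eq:key}.

\emph{The integral constraint.} Only the case $T_n\to\infty$ remains. For any $\epsilon\le1/8$, part (i), \eqref{eq:unsat} and \eqref{eq:key} give
\[
|z_{n+1}|\le\tfrac34\max\{|z_n|,|z_{n-1}|\}+\epsilon
\]
for large $n$. Thus $\limsup|z_n|\le4\epsilon$, and so $z_n\to0$. Then $D_n\to0$ by \eqref{eq:key}, and $z(t)\to0$ by \eqref{eq:rec}.

\emph{Stability.} Take a sequence of data $(x(0),c)$ tending to $(x_r,0)$, and put $E=\|x-x_r\|+|z|$. For an integer $T\ge0$, let $\bar t_T$ be the first $t_n$ with $T_n>T$, or $\infty$ if there is none. We first show by induction on $T$ that
\begin{equation}\label{eq:early}
\sup_{t\le\bar t_T}E(t)\to0\quad\text{along the sequence.}
\end{equation}
This is clear for $T=0$, since $\bar t_0=0$. All holds between $\bar t_{T-1}$ and $\bar t_T$ have length $T$. Fix $N\ge1$. By the induction hypothesis, the bound $|u_n-u_r|\le k|z_n|$ and $N$ applications of Lemma~\ref{lem:basic}(a), the supremum of $E$ over the first $N$ of these holds tends to zero. In the remaining ones, $n\ge N$ and $T_n=T_{n-1}$. Hence $|z_n|\le2^{-N}$ and $|u_n-u_r|\le k2^{-N}$. By Lemma~\ref{lem:basic}(a), $\|x-x_r\|$ is uniformly as small as we wish on these holds, if $N$ is large and the data are far enough along the sequence. The same is true of $|z|\le2^{-N}+T\sup|e|$. This proves \eqref{eq:early}.

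Now fix $0<\varepsilon\le\min\{1,s\}$. Take $\eta\le\varepsilon$ and $T^*$ from \eqref{eq:key} with $\epsilon=\varepsilon/6$. By Lemma~\ref{lem:basic}(a), there is $\eta'\le\eta$ such that deviations of at most $\eta'$ in the initial state and the input keep $\|x-x_r\|\le\eta$. Choose an integer $T\ge\max\{2,T^*,k\varepsilon/\eta'\}$. Far enough along the sequence, $E\le\eta'/(1+k)$ up to time $\bar t_T$.

Suppose $t_n\ge\bar t_T$ and $|z_i|\le\varepsilon$ for all $i\le n$. Then all inputs before $t_{n+1}$ are within $\eta'$ of $u_r$, so $\|x-x_r\|\le\eta$ on $[0,t_{n+1}]$. By \eqref{eq:rec} and \eqref{eq:key}, $|z_{n+1}|\le D_n\le\varepsilon$. Induction gives $\|x-x_r\|\le\varepsilon$, $|u-u_r|\le\varepsilon$ and $|z|\le2\varepsilon$ for all time. This proves (ii).

\emph{Exponential convergence.} Assume (D3), and suppose $T_n\to\infty$. By (i), \eqref{eq:unsat} and Lemma~\ref{lem:area}(c), for large $n$ we have $|z_{n+1}|\le Cd_n$ and
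\[
d_{n+1}\le M\exp(-\gamma T_n)\,d_n+Lk\,\frac{|z_{n+1}|+|z_n|}{T_n}\le\frac{d_n+d_{n-1}}{20}.
\]
Thus $d_n$ and $z_n$ are $O(4^{-n})$. Then \eqref{eq:law} stops increasing $T_n$, a contradiction.

So $T_n$ is eventually constant, $|z_n|\le2^{-n}$ eventually, and $u(t)-u_r$ decays exponentially. Choose $\tau$ with $M\exp(-\gamma\tau)\le1/2$. For large $t$, comparison with $\phi(\cdot,x(t),u_r)$ by Gronwall's inequality gives
\[
\|x(t+\tau)-x_r\|\le\tfrac12\|x(t)-x_r\|+C\sup_{[t,t+\tau]}|u-u_r| .
\]
Hence $x-x_r$, $e$ and $z(t)=-\int_t^\infty e\,d\tau$ decay exponentially.
\end{proof}

Assumption (A3) was used only to bound the state. By Lemma~\ref{lem:basic}(b), it can be dropped for initial states in any given compact set if $s$ is small enough.

\subsection{Unknown Steady-State Characteristic}

Now suppose that only $U$ is known. The drift of $z$ under a held input indicates on which side of $u_r$ that input lies, so $u_r$ can be sought by bisection. To obtain $z\to0$, the decisions must use ever smaller changes in $z$, and a transient of unknown size can falsify them. The compensator therefore keeps its earlier brackets and returns to them when necessary.

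It stores a \emph{level} $j\in\mathbb Z$ and intervals $I_i$ for $i\le j$. Initially $j=0$ and every $I_i$ equals $U$. At any time only finitely many differ from $U$. Put $\delta_j=2^{-j}$. The compensator reads $z$ at integer times, and every hold lasts at least one time unit.

Round $n=1,2,\dots$ begins by lowering $j$, if necessary, until $|z|\le3\delta_j$. Call the resulting level $j_n$, and write $I_{j_n}=[a,b]$ and $\delta=\delta_{j_n}$. The round consists of a reset, a probe and a second reset.
\begin{itemize}
\item \emph{Reset.} If $z\ge0$, hold $b$ until a reading has $z\le0$. If $z<0$, hold $a$ until a reading has $z\ge0$.
\item \emph{Probe.} Hold $m=(2a+b)/3$ if $n$ is odd, and $m=(a+2b)/3$ if $n$ is even. Stop when a reading differs by at least $\delta$ from the value at the start of the probe, in which case the probe is \emph{decisive}. Otherwise stop after $n$ time units.
\end{itemize}
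The round is \emph{aborted} as soon as a reading has $|z|>4\delta$, or a reset is unfinished after $16n\max\{1,\delta\}$ time units. The memory is updated as follows.
\begin{itemize}
\item After an aborted round, decrease $j$ by one.
\item After a completed round with a decisive probe, replace $I_j$ by $[m,b]$ if $z$ rose in the probe, and by $[a,m]$ if it fell. Then set $I_{j+1}=I_j$ and increase $j$ by one.
\item After any other round, change nothing.
\end{itemize}

\begin{theorem}\label{thm:unknown}
For every plant satisfying (A1)--(A3) and (D1), this compensator achieves \eqref{eq:goal} for every $x(0)$ and $c$.
\end{theorem}

\begin{proof}
Every round is finite. The stored intervals are always nested, $I_{i+1}\subset I_i$. Let $t_n$ be the starting time of round $n$, take $u$ right-continuous, and put
\[
\nu_n=\sup_{t\ge t_n}\max\{|e(t)|,\ A(x(t),u(t))\}.
\]
This sequence is nonincreasing, and it is finite by (A3) and Lemma~\ref{lem:area}(b). In round $n$, $z$ changes by at most $\nu_n$ per time unit. Hence every completed reset ends with $|z|\le\nu_n$, and
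\begin{equation}\label{eq:zbound}
|z|\le4\delta_{j_n}+\nu_n\quad\text{throughout round }n .
\end{equation}
We will use the implication
\begin{equation}\label{eq:limit}
u(t)\text{ converges and }z\text{ is bounded}\quad\Longrightarrow\quad u\to u_r,\quad x\to x_r,\quad\nu_n\to0 .
\end{equation}
Indeed, if $u\to\bar u$, then $e\to-g(\bar u)$ by Lemma~\ref{lem:basic}(d). Boundedness of $z$ forces $\bar u=u_r$, and (D1) then gives $\nu_n\to0$.

Put $\gamma_{n,j}=\min\{1,\delta_j\}/(2n)$. Call $[a,b]$ \emph{$(n,j)$-valid} if $g(a)\le-\gamma_{n,j}$ and $g(b)\ge\gamma_{n,j}$. Each of these inequalities persists when $n$ or $j$ increases.

\emph{Step 1. Let $j_n=j$ and $\nu_n\le\delta_j/4$. Any endpoint installed by round $n$ satisfies its $(n,j)$-validity inequality. If $I_j$ is $(n,j)$-valid, the round is not aborted.}

Suppose that $z$ rises by at least $\delta$ in a probe of length $\tau\le n$. By \eqref{eq:hold},
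\[
\tfrac34\delta\le-\tau g(m)+\tfrac{\tau}{2}|g(m)|,
\]
so $g(m)\le-\delta/(2n)\le-\gamma_{n,j}$. A fall is treated symmetrically.

If $I_j$ is valid, a reset starting at time $t$ with $0\le z\le3\delta$ satisfies
\[
z(t+\tau)\le3\delta+\nu_n-\tfrac{\tau}{2}\gamma_{n,j}.
\]
The right side is below $4\delta$, and it is negative at $\tau=16n\max\{1,\delta\}$. So the reset is completed. The case $-3\delta\le z<0$ is symmetric. After the first reset $|z|\le\nu_n$, so the probe keeps $|z|\le\delta+2\nu_n\le3\delta$. The second reset is therefore completed too.

\emph{Step 2. Suppose that when round $n$ begins, the level is at least $j$, the interval $I_j$ is $(n,j)$-valid, $|z|\le3\delta_j$ and $\nu_n\le\delta_j/4$. Then $j_{n'}\ge j$ for all $n'\ge n$.}

The bound on $z$ gives $j_n\ge j$. It suffices to show that the hypotheses hold again for round $n+1$. If $j_n=j$, this follows from Step 1. If $j_n>j$, the round leaves $I_j$ unchanged and lowers the level by at most one. By \eqref{eq:zbound}, it ends with $|z|\le2\delta_j+\nu_n\le3\delta_j$.

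\emph{Step 3. The levels $j_n$ are bounded below, and $z$ is bounded.}

Choose $n$ with $1/(2n)\le\min\{|g(u_-)|,|g(u_+)|\}$. Choose $j$ below all levels reached up to time $t_n$, and with $\delta_j\ge4\nu_1+|z(t_n)|$. Then $I_j$ is still $U$, which is $(n,j)$-valid. Step 2 applies, and \eqref{eq:zbound} bounds $z$.

\emph{Step 4. $j_n\to\infty$.}

Otherwise $j=\liminf j_n$ is finite. Discard finitely many rounds, so that $j_n\ge j$ always. Infinitely many rounds have level $j$, and none of these is aborted. The interval $I_j$ now changes only through decisive probes at level $j$, and every input lies in the current $I_j$.

Infinitely many probes at level $j$ are decisive. If not, all late rounds would have level $j$ and the same interval. One of its two probe values has $g(m)\ne0$. By \eqref{eq:hold}, holding it for $n$ time units changes $z$ by at least $n|g(m)|/2-\nu_1$. This exceeds $\delta_j$ for large $n$, a contradiction.

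Thus $I_j$ shrinks to a point and $u(t)$ converges to that point. By \eqref{eq:limit}, the point is $u_r$ and $\nu_n\to0$.

Both endpoints of $I_j$ are replaced infinitely often. Suppose, for instance, that $b$ is eventually fixed. Then $b=u_r$, and every late decisive probe at level $j$ is a rise, ending with $z\ge\delta_j-\nu_n>0$. The second reset then holds $u_r$, so \eqref{eq:hold} gives $z\ge\delta_j-2\nu_n>0$ throughout that reset. The round is aborted, a contradiction. The endpoint $a$ is treated symmetrically.

By Step 1, $I_j$ is therefore $(n,j)$-valid for all large $n$. Take a late round $n$ at level $j$ with a decisive probe and $\nu_n\le\delta_{j+1}/4$. After it, the level is $j+1$, the interval $I_{j+1}=I_j$ is $(n+1,j+1)$-valid, and $|z|\le\nu_n$. By Step 2, level $j$ never occurs again. This contradicts the choice of $j$.

\emph{Step 5. Convergence.}

By construction, $|I_j|\le(2/3)^j|U|$ whenever $j\ge0$ and $I_j$ is stored. For each such $j$, Step 4 shows that $I_j$ is eventually fixed and contains all later inputs. Hence $u(t)$ converges. Now \eqref{eq:limit} gives $u\to u_r$, $x\to x_r$ and $\nu_n\to0$, and \eqref{eq:zbound} gives $z\to0$.
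\end{proof}

\subsection{Sharpness of the Decay Conditions}

Call $\beta:[0,\infty)\to(0,\infty)$ a \emph{regular envelope} if it is $C^1$ and
\[
-\kappa\beta(t)\le(1+t)\beta'(t)\le0
\]
for some $\kappa>0$. Examples are $(1+t)^{-p}$ with $p>0$, and $1/[(2+t)\log(2+t)]$.

\begin{theorem}\label{thm:sharp}
Let $\beta$ be a regular envelope with $\int_0^\infty\beta\,dt=\infty$. There is a fourth order plant \eqref{eq:plant} with $U=[-1,1]$ and $h(x_u)=u$, satisfying (A1)--(A3) for $r=0$, with the following properties.
\begin{itemize}
\item[(i)] For every compact $K$ there is $C_K$ such that $|h(\phi(t,\xi,u))-u|\le C_K\beta(t)$ for $\xi\in K$, $u\in U$ and $t\ge0$.
\item[(ii)] There is an open set of initial states, with $x_r$ in its closure, from which no measurable input makes both $x(t)\to x_r$ and $\int_0^te\,d\tau$ converge to a finite limit.
\item[(iii)] For $\beta(t)=1/(1+t)$, the map $f$ is locally Lipschitz in $(x,u)$, and (D2) holds with $O(1/t)$ in place of $o(1/t)$.
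\end{itemize}
\end{theorem}

\begin{proof}
The plant will contain a slow oscillation that is sustained by any attempt to cancel it.

\emph{Construction.} We may assume that $\beta(0)=1$, $\beta'<0$ and $\beta\le1/(1+t)$. If not, replace $\beta$ by $\tilde\beta=(\beta(0)/\beta+t)^{-1}$. This function has these properties, is at most $\beta/\beta(0)$, and is regular with constant $\kappa+1$. It is also nonintegrable. Otherwise monotonicity would give $t\tilde\beta\to0$, hence $\tilde\beta\sim\beta/\beta(0)$, a contradiction.

Let $B(t)=\int_0^t\beta\,d\tau$. Define an odd function $\omega$ by $\omega(0)=0$ and
\[
\omega\bigl(\exp(-B(t))\bigr)=\beta(t)\quad(t\ge0),\qquad\omega(\rho)=\rho\quad(\rho\ge1).
\]
Since $\exp B\le1+t$, on $(0,1)$ we have $0<\omega'=\exp(B)|\beta'|/\beta\le\kappa$. So $\omega$ is an increasing Lipschitz homeomorphism of $\R$. It is the identity when $\beta=1/(1+t)$.

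Take the state $(q,p,w)\in\R\times\R\times\mathbb C$, write $w=\rho\exp(i\theta)$, and set
\begin{equation}\label{eq:counter}
\begin{aligned}
\dot q&=\omega^{-1}(u)-q, & \dot p&=-p+|\omega^{-1}(u)-q|,\\
\dot w&=(8\pi i-1)\,\omega(\rho)\,w+12\,\Pi(w,p),\qquad & y&=\omega(q)+4\,\omega(\rho)\cos\theta .
\end{aligned}
\end{equation}
Here $\Pi(w,p)$ is the projection of $w$ onto the disc of radius $|p|$ about $0$, which is $1$-Lipschitz in each argument. The term $\omega(\rho)\cos\theta$, extended by zero at $w=0$, is Lipschitz in $w$. Thus $f$ and $h$ have the required regularity. For $w\ne0$,
\begin{equation}\label{eq:polar}
\dot\rho=-\omega(\rho)\rho+12\min\{\rho,|p|\},\qquad\dot\theta=8\pi\,\omega(\rho).
\end{equation}
The equilibria are $x_u=(\omega^{-1}(u),0,0)$, with output $u$. For any input in $U$, the states $q$ and $p$ are bounded, and $\dot\rho\le-\rho^2+12|p|$ when $\rho\ge1$. This gives (A2) and (A3).

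\emph{Step responses.} For constant $u$, put $\tilde q=q-\omega^{-1}(u)$. Then
\[
|\tilde q(t)|=|\tilde q(0)|\exp(-t),\qquad|p(t)|\le\bigl(|p(0)|+t|\tilde q(0)|\bigr)\exp(-t).
\]
With $\dot\rho\le12|p|$, this yields $\|\phi(t,\xi,u)-x_u\|\le M\|\xi-x_u\|$ for a constant $M$.

For $\xi\in K$ and $u\in U$, there is a common time $t_0$ such that
\[
12|p(t)|\le\tfrac12(1+t)^{-1-\kappa}\quad(t\ge t_0),\qquad\rho(t_0)\le1 .
\]
The second condition can be met because, at late times, $\dot\rho\le-1/2$ whenever $\rho\ge1$. For $t\ge t_0$ let $R(t)=\exp(-B((t-t_0)/2))$. Regularity gives $\beta(t)\ge(1+t)^{-\kappa}$, so $\omega(R)R\ge(1+t)^{-1-\kappa}$ and
\[
\dot R=-\tfrac12\omega(R)R\ge-\omega(R)R+12|p| .
\]
By comparison, $\rho\le R$. Therefore
\[
\omega(\rho(t))\le\beta\bigl((t-t_0)/2\bigr)\le(2+t_0)^\kappa\beta(t),\qquad t\ge t_0 .
\]
Also $|\omega(q)-u|$ decays exponentially, uniformly on $K\times U$. This proves (A1), (i) and (iii).

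\emph{The obstruction.} Let $p(0)>0$ and $w(0)\ne0$, so that $p$ and $\rho$ stay positive. Suppose that some input makes $x\to0$ and $\int_0^ty\,d\tau$ converge. Put $\sigma(t)=\int_0^t\omega(\rho)\,d\tau$. By \eqref{eq:polar}, $\theta=\theta(0)+8\pi\sigma$ and
\begin{equation}\label{eq:growth}
\frac{d}{dt}\bigl(\rho\exp\sigma\bigr)=12\min\{\rho,p\}\exp\sigma\ge0 .
\end{equation}
Since $\rho\to0$, it follows that $\sigma\to\infty$. For integers $n\ge1$, define $t_n$ and $t_n'$ by $\sigma(t_n)=n$ and $\sigma(t_n')=n+\frac12$. As $\dot\sigma\to0$, we have $t_{n+1}\ge t_n'+1$ for large $n$. Fix a large $n$ and put $\mu=\rho(t_n)/3$. By \eqref{eq:growth}, $\rho\ge\mu$ on $[t_n,t_{n+1}]$.

The angle $\theta$ makes two turns on $[t_n,t_n']$. So there is a subinterval on which $\cos\theta\ge1/2$ and $\sigma$ increases by $1/12$. If $q\ge-\rho$ held throughout it, then $y\ge\omega(\rho)=\dot\sigma$ there, and the integral of $y$ over it would be at least $1/12$. For large $n$ this contradicts the Cauchy criterion. Hence $q<-\rho\le-\mu$ at some time in $[t_n,t_n']$. The same argument with $\cos\theta\le-1/2$ gives a time at which $q>\mu$. Thus
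\[
\int_{t_n}^{t_n'}|\dot q|\,dt\ge2\mu .
\]

Now use $\dot p=-p+|\dot q|$. If $p<\mu$ throughout $[t_n,t_n']$, then $\int_{t_n}^{t_n'}p\,dt\ge2\mu-p(t_n')\ge\mu$. Otherwise $p(t^*)\ge\mu$ for some $t^*\in[t_n,t_n']$, and $p(t)\ge\mu\exp(t^*-t)$ on $[t^*,t^*+1]$. In both cases
\[
\int_{t_n}^{t_{n+1}}\min\{\rho,p\}\,dt\ge\mu/2 .
\]
Integrating \eqref{eq:growth} over $[t_n,t_{n+1}]$ and using $\exp(1)<3$, we obtain
\[
3\rho(t_{n+1})\ge\rho(t_n)+6\mu=3\rho(t_n).
\]
So the positive sequence $\rho(t_n)$ is eventually nondecreasing, which contradicts $\rho\to0$. This proves (ii).
\end{proof}

Lemma~\ref{lem:area}(a) and Theorems~\ref{thm:unknown} and~\ref{thm:sharp} give an exact criterion. For a regular envelope $\beta$, consider all plants \eqref{eq:plant} that satisfy (A1)--(A3) and whose output transients are $O(\beta(t))$, uniformly on compact sets of initial states and inputs. \emph{The goal \eqref{eq:goal} is attainable for all these plants, from all initial states, if and only if $\int_0^\infty\beta\,dt<\infty$.} In that case a single compensator, depending only on $U$ and $c$, attains it.

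\section{Conclusion}\label{sec:conclusion}

Under (A1)--(A3), the integral constraints of \cite{AD} can be met without exponential stability, a gain bound or knowledge of the DC gain. First order plants with measured state need no decay rate. For plants of unrestricted order, a regular envelope guarantees feasibility exactly when it is integrable. With a known DC gain and the Lipschitz and overshoot bounds of (D2), state decay $o(1/t)$ suffices and $O(1/t)$ does not.

The results assume exact measurements. Theorem~\ref{thm:unknown} asserts convergence only, and the exponential rate in Theorem~\ref{thm:known} is not claimed to be uniform in the initial state. The counterexample has order four, is not smooth, and starts away from rest. We have not determined whether weaker decay suffices for smooth plants, or for plants of order two or three.

\end{document}
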